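# A 0.474-Competitive Algorithm for Online Submodular Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Submodular Bipartite Matching (OSBM), vertices drawn independently from a known distribution are matched on arrival to a set $U$ of offline vertices. The reward is a monotone submodular function of the matched edges. Dickerson, Sankararaman, Srinivasan and Xu proved a competitive ratio of $(1-1/\mathrm e)^2\approx0.399$ when the number $T$ of rounds tends to infinity and $|U|=o(\sqrt T)$. We give a polynomial-time algorithm with ratio $0.474$ for all large $T$, with no restriction on the graph. We also show that the optimal ratio of non-adaptive sampling algorithms, a class that includes theirs, is exactly $1-\mathrm e^{-(1-1/\mathrm e)}\approx0.4685$. Adaptivity therefore provably helps. Finally, no online algorithm has ratio $0.594$, even with unlimited computation, so $1-1/\mathrm e$ is unattainable. If parallel edges are allowed, our algorithms keep their guarantees and the upper bound drops to $0.5042$.

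## 1 Introduction

Online bipartite matching models platforms that assign requests to limited resources as the requests appear, such as impressions to advertisers or workers to jobs. Most of the theory adds up the weights of the matches. A sum cannot express that two matches are partly redundant, as happens when a platform values diversity. Dickerson et al. (2019) introduced OSBM to capture this effect.

**Main model.** We are given a bipartite graph $G=(U,V,E)$, a horizon $T$, and a monotone submodular function $f$ on $E$. In each of $T$ independent rounds, type $v\in V$ arrives with probability $p_v$, and nothing arrives with probability $1-\sum_vp_v$. The arrival rate of $v$ is $r_v=Tp_v\in(0,1]$. Each arrival is immediately and irrevocably either matched to a free neighbor or rejected. Each $u\in U$ can be matched once. The goal is to maximize $\mathbb E[f(\mathcal M)]$, where $\mathcal M$ is the set of matched edges.

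The main theorem of Dickerson et al. gives the ratio $(1-1/\mathrm e)^2$ when $|U|=o(\sqrt T)$ and $T\to\infty$. One factor $1-1/\mathrm e$ comes from submodular maximization, and the other from collisions at offline vertices. We know of no later improvement for this model.

**Question 1.** *How much of this loss is necessary? In particular, is a single factor $1-1/\mathrm e$ achievable?*

**Our contributions.** The table lists our results for arbitrary arrival rates. Our algorithms run in polynomial time, and our upper bounds need no computational assumption.

| Setting | Achievable ratio | Upper bound |
|---|---|---|
| Sampling algorithms | $1-\mathrm e^{-(1-1/\mathrm e)}-\epsilon$, for every $T$ | $1-\mathrm e^{-(1-1/\mathrm e)}$ |
| All algorithms | $0.474$, for large $T$ | $0.594$ |
| All algorithms, parallel edges allowed | $0.474$, for large $T$ | $0.5042$ |

The first row settles the power of the algorithms that Dickerson et al. considered. The second contains our main result, which goes beyond that whole class. The main technical step shows that rerouting arrivals away from occupied vertices is profitable for every monotone submodular objective, although it makes the matched edges positively correlated. We do not close the gaps in the last two rows.

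**Related work.** For linear objectives and arbitrary rates, Yan (2024) first beat $1-1/\mathrm e$, with ratio $0.645$. Qiu et al. (2023) refined his algorithm. Building on Dütting, Feldman and Molina (2026), Afshinmehr and Ashuri (2026) placed the optimal linear ratio between $0.7002$ and $0.70147$. These guarantees rely on linearity of expectation and do not transfer to submodular objectives.

For submodular objectives, Kesselheim and Tönnis (2017) studied matching in random order without distributional knowledge. Xu (2023) studied i.i.d. arrivals when the objective is a sum of separate functions, one for each offline vertex. Kapralov, Post and Vondrák (2013) proved a computational upper bound of $1-1/\mathrm e$ for i.i.d. submodular welfare, which is a special case of OSBM. Udwani and Wajc gave an information-theoretic bound for coverage welfare; see Esfandiari and Hajiaghayi (2026, Section 9.3). We know of no earlier bound below $1-1/\mathrm e$ for OSBM.

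We borrow the following ideas.

- The offline phase is the continuous greedy method of Calinescu et al. (2011), stopped early as in Chekuri, Vondrák and Zenklusen (2014). Asadpour and Nazerzadeh (2016) use related Poisson arguments.
- Constraint (3) below is due to Jaillet and Lu (2014). Drawing two antipodal choices goes back to Manshadi, Oveis Gharan and Saberi (2012).
- Our adaptive algorithm is a variant of Yan's three-stage algorithm, including its preprocessing. As in Qiu et al., it reacts to occupied vertices continuously. What is new is its analysis for submodular objectives.
- Our comparison of random sets is a variant of the submodular dominance of Qiu and Singla (2022).
- Our hard instances use partition systems in the style of Feige (1998), together with the familiar device of rare, heavy arrivals (see, e.g., Huang, Shu and Yan 2022).

## 2 Preliminaries

A set function $g$ is *admissible* if it is monotone and submodular and $g(\emptyset)=0$. We write $g(e\mid S)=g(S\cup\{e\})-g(S)$. The objective $f$ is admissible and is accessed by value queries. Euler's constant is written $\mathrm e$, and $e$ is an edge.

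Let $E(u)$ and $E(v)$ be the sets of edges at $u$ and at $v$. Our algorithms allow parallel edges. For $x\in\mathbb R_+^E$, let $x_u$, $x_v$ and $x_{uv}$ be the sums of $x_e$ over $E(u)$, $E(v)$ and $E(u)\cap E(v)$.

**Offline optimal.** Let $O$ be a best matching in hindsight for the realized arrivals, and let $\mathrm{OPT}=\mathbb E[f(O)]$. An algorithm has *competitive ratio* $\alpha$ if $\mathbb E[f(\mathcal M)]\ge\alpha\,\mathrm{OPT}$ on every instance.

**Definition 1 (Poisson extension).** For $y\in\mathbb R_+^E$, draw an independent Poisson number of copies of each edge $e$, with mean $y_e$. Let $R_y$ be the set of edges drawn at least once, and let $\Phi(y)=\mathbb E[f(R_y)]$.

The union of independent sets $R_y$ and $R_{y'}$ is distributed as $R_{y+y'}$.

**Definition 2 (Domination).** For random sets $X$ and $Y$, write $X\succeq Y$ if $\mathbb E[g(X)]\ge\mathbb E[g(Y)]$ for every admissible $g$.

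Domination is transitive. It is also preserved under union with an independent set $Z$: condition on $Z$ and use the admissible function $g(\cdot\cup Z)-g(Z)$.

**Definition 3 (Sampling algorithm).** After a possibly randomized offline phase, a sampling algorithm lets each arrival propose at most one edge. The proposal is drawn independently from a distribution that depends only on the type of the arrival. Only the proposed edge may be matched.

Both algorithms of Dickerson et al. are sampling algorithms.

## 3 Challenges and Main Techniques

**Offline phase.** Dickerson et al. optimize a fractional solution $x$ and then bound the loss from shrinking it online by a factor $c$. This gives the ratio $c(1-1/\mathrm e)$. We optimize $\Phi(cx)$ directly, which gives $1-\mathrm e^{-c}$. The online task is then to produce a matching with $\mathcal M\succeq R_{cx}$ for as large a $c$ as possible.

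**Online phase.** Sampling achieves $c=1-1/\mathrm e$. To do better, we send an arrival to a second choice when its first choice $w$ is occupied. The rerouted edge is then positively correlated with the edge that occupied $w$, and with the other edges rerouted from $w$. Large marginal probabilities alone do not suffice.

**Example 1.** Let $f(S)=\min\{1,|S|\}$. Two edges that appear together with small probability $\delta$, and are otherwise absent, have expected value $\delta$. Independent edges with the same marginals have expected value nearly $2\delta$.

We control these correlations in two steps. First, a splitting argument (Lemma 3) shows that the matching dominates a union of independent clusters, one for each offline vertex $w$. A cluster consists of the edge that occupies $w$ and the edges rerouted from $w$.

Second, we show that a cluster dominates a Poisson set once its rerouted part is discounted by a constant factor (Lemma 4). This works because $w$ is matched at most once, whereas a Poisson set may contain several edges at $w$. Suppose that an edge at $w$ overlaps heavily with a rerouted edge. Then either the edges at $w$ overlap with each other, and the Poisson set loses value, or the rerouted edge keeps most of its value.

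## 4 Offline Phase

Let $P$ be the polytope of vectors $x\in\mathbb R_+^E$ that satisfy

$$x_v\le r_v\qquad\forall v\in V,\tag{1}$$

$$x_u\le1\qquad\forall u\in U,\tag{2}$$

$$\sum_{v\in V}(2x_{uv}-r_v)^+\le1-\ln2+\frac2T\qquad\forall u\in U.\tag{3}$$

Constraint (3) limits the mass of arrivals that have no alternative to $u$. With auxiliary variables, $P$ has a linear description of polynomial size.

**Lemma 1.** *For every $c\in(0,1]$ and $\epsilon>0$, a randomized algorithm running in time polynomial in the input size and $1/\epsilon$ returns $x\in P$ with*
$$\mathbb E[\Phi(cx)]\ge(1-\mathrm e^{-c}-\epsilon)\,\mathrm{OPT}.$$

All proofs are in the supplementary materials.

## 5 Online Algorithms

**A sampling algorithm.** The first algorithm keeps the online rule of Dickerson et al. and changes its input.

> **Algorithm 1.**
>
> *Offline phase.* Compute $x$ by Lemma 1 with $c=1-1/\mathrm e$.
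>
> *Online phase.* An arrival of type $v$ proposes $e\in E(v)$ with probability $x_e/r_v$. Match $e$ if its offline endpoint is free.

**Theorem 1.** *For every horizon and every graph, Algorithm 1 has competitive ratio at least $1-\mathrm e^{-(1-1/\mathrm e)}-\epsilon$, where $1-\mathrm e^{-(1-1/\mathrm e)}>0.4685$.*

**A two-choice algorithm.** We first describe the rule for *Poisson arrivals*, in which each type $v$ arrives during $[0,1]$ as an independent Poisson process of rate $r_v$. Set
$$m=0.31,\qquad t_0=0.04,\qquad t_1=0.78.$$
Suppose that $x\ge0$ satisfies (1) and (2), and that the left side of (3) is at most $m$ for every $u$.

We pad the instance with dummy edges, which $f$ ignores. For each $v$, divide $r_v-x_v$ equally between edges to two new offline vertices. Then add two further offline vertices and one new type. The new type has an edge of mass $1-x_u$ to every offline vertex $u$. Its rate is the sum of these masses, which is at least $2$, and the algorithm simulates its arrivals. Now $x_v=r_v$ and $x_u=1$ for all vertices. The dummy edges contribute nothing to the left side of (3). Put
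$$m_u=\sum_v(2x_{uv}-r_v)^+\le m,\qquad\theta_u=\frac{m-m_u}{1-m_u}.$$

For each type $v$, divide a circle of length $1$ into arcs of lengths $x_e/r_v$, for $e\in E(v)$. Keep the edges that lead to the same offline vertex consecutive. An arrival draws a uniform point on its circle. Its *first choice* is the edge at that point, and its *second choice* is the edge at the opposite point.

> **Two-choice rule.** Consider an arrival at time $t$ with first choice $e\in E(w)$ and second choice $e'\in E(u)$.
>
> 1. If $w$ is free and $t\le t_0$, match $e$ with probability $1$ if $u=w$, and with probability $\theta_w$ otherwise.
> 2. If $w$ is free and $t>t_0$, match $e$.
> 3. If $w$ is occupied, $u$ is free and $t>t_1$, match $e'$ with probability $1-\theta_u$.
>
> Otherwise reject the arrival.

The first step delays arrivals that have an alternative, which protects those that do not. The third step compensates the delayed edges.

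**Lemma 2.** *Under Poisson arrivals, the two-choice rule produces a matching with $\mathcal M\succeq R_{0.6427x}$.*

For $T\ge1000$, the right side of (3) is at most $m$. We can then use the rule in the original model.

> **Algorithm 2.**
>
> *Offline phase.* Let $\kappa=1-T^{-1/3}$. Compute $x$ by Lemma 1 with $c=0.6427\kappa$. Draw the points $s_1<\dots<s_N$ of a Poisson process of rate $\kappa T$ on $[0,1]$.
>
> *Online phase.* Treat round $i\le\min\{N,T\}$ as occurring at time $s_i$. Apply the two-choice rule for the vector $\kappa x$ and the rates $\kappa r_v$. Reject arrivals in later rounds.

**Theorem 2 (Main theorem).** *For $T\ge1000$, Algorithm 2 has competitive ratio at least $0.4741-\epsilon-3T^{-1/3}$. In particular, OSBM has a polynomial-time $0.474$-competitive algorithm for all graphs and arrival rates once $T$ exceeds an absolute constant.*

## 6 Upper Bounds

Let $\tau^*=0.9012\ldots$ be the positive solution of $\tau^2/2=\mathrm e^{-\tau}$.

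**Theorem 3.** *The following bounds hold with unlimited computation, and even when $T$ is arbitrarily large compared with $|U|$.*

- *(a) No sampling algorithm has ratio greater than $1-\mathrm e^{-(1-1/\mathrm e)}$.*
- *(b) No online algorithm has ratio greater than $1-\mathrm e^{-\tau^*}<0.594$.*
- *(c) If parallel edges are allowed, no online algorithm has ratio greater than $1-\mathrm e^{-0.70147}<0.5042$.*

*Parts (a) and (b) use simple graphs and weighted coverage functions.*

Part (c) uses the upper bound of Afshinmehr and Ashuri (2026) for linear objectives. Everything else is proved from first principles.

## 7 Conclusion

For large horizons, the optimal ratio for OSBM lies between $0.474$ and $0.594$. It is strictly larger than the optimal ratio of sampling algorithms and strictly smaller than $1-1/\mathrm e$. A natural next question is whether the recent $0.7002$-competitive linear algorithm has an analogue satisfying $\mathcal M\succeq R_{0.7x}$ for $x$ in a suitable relaxation. That would give a ratio above $1/2$ and nearly match Theorem 3(c).

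## 8 Supplementary Materials

The proofs of Theorems 1 and 2 use Lemmas 3 and 4, which are stated and proved in Section 8.5.

### 8.1 Proof of Lemma 1

Let $x^o_e=\Pr[e\in O]$. We first check that $x^o\in P$. Constraints (1) and (2) are immediate. For (3), fix $u$ and a set $V'$ of types with total rate $R\le T$. The vertex $u$ can be matched into $V'$ only if some type in $V'$ arrives. Moreover,
$$\mathrm e^{R}(1-R/T)^T\ge(1-R^2/T^2)^T\ge1-R^2/T.$$
Therefore
$$\sum_{v\in V'}(2x^o_{uv}-r_v)\le2(1-\mathrm e^{-R})-R+\frac{2R^2\mathrm e^{-R}}T\le1-\ln2+\frac2T.$$
Taking $V'$ to be the set of types with positive terms gives (3).

Let $L=\lceil2|U|/\epsilon\rceil$, $\eta=c/L$ and $s=\lceil4|E|/\epsilon\rceil^2$. Start at $y=0$ and repeat the following step $L$ times. Estimate each $w_e=\mathbb E[f(e\mid R_y)]$ by an average $\hat w_e$ of $s$ samples. Choose $z\in P$ maximizing $z\cdot\hat w$, and replace $y$ by $y+\eta z$. At the end return $x=y/c$, which is an average of points of $P$.

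Consider one step, with $y$ fixed. Taking $O$ independent of $R_y$, monotonicity and submodularity give
$$\mathrm{OPT}\le\mathbb E[f(R_y\cup O)]\le\Phi(y)+x^o\cdot w.$$
For $e\in E(v)$ we have $\mathrm{OPT}\ge(1-\mathrm e^{-r_v})f(\{e\})\ge r_vf(\{e\})/2$. Each sample for $w_e$ lies in $[0,f(\{e\})]$, so $r_v\,\mathbb E|\hat w_e-w_e|\le\mathrm{OPT}/\sqrt s$. Both $z_e$ and $x^o_e$ are at most $r_v$. Hence
$$\mathbb E[z\cdot w]\ge x^o\cdot w-\frac{2|E|}{\sqrt s}\mathrm{OPT}\ge(1-\epsilon/2)\mathrm{OPT}-\Phi(y).$$

The Poisson sample defining $R_{\eta z}$ consists of exactly one copy of $e$ with probability at least $\eta z_e\mathrm e^{-\eta|U|}$, because $\sum_ez_e\le|U|$. By monotonicity,
$$\Phi(y+\eta z)-\Phi(y)\ge\eta\,\mathrm e^{-\eta|U|}\,z\cdot w\ge\eta(1-\epsilon/2)\,z\cdot w.$$
Taking expectations and iterating over the $L$ steps gives
$$\mathbb E[\Phi(cx)]\ge\big(1-\mathrm e^{-c(1-\epsilon/2)}\big)(1-\epsilon/2)\,\mathrm{OPT}\ge(1-\mathrm e^{-c}-\epsilon)\,\mathrm{OPT}.\qquad\square$$

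### 8.2 Proof of Theorem 1

Fix $x\in P$. For each $u$ with $x_u>0$, independently draw $A_u\in E(u)$ with probabilities $x_e/x_u$. In each round, independently select at most one offline vertex, choosing $u$ with probability $x_u/T$. The matching of Algorithm 1 is distributed as the set of edges $A_u$ for which $u$ is selected at least once.

Condition on all the $A_u$. By Lemma 3, the contribution of one round dominates the set containing each $A_u$ independently with probability $1-\mathrm e^{-x_u/T}$. The rounds are independent. So $\mathcal M$ dominates the set containing each $A_u$ independently with probability $1-\mathrm e^{-x_u}\ge(1-1/\mathrm e)x_u$.

Now remove the conditioning. In the latter set, the offline vertices contribute independently. Each contributes at most one edge, and $e$ appears with probability at least $(1-1/\mathrm e)x_e$. Applying Lemma 3 at each vertex gives $\mathcal M\succeq R_{(1-1/\mathrm e)x}$. Lemma 1 completes the proof. $\square$

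### 8.3 Full Proof of Theorem 2

**Proof of Lemma 2.** We work in the padded instance.

*Step 1: rates.* Let $\lambda(e,e')$ be the rate of arrivals with first choice $e$ and second choice $e'$. The circle construction gives
$$\lambda(e,e')=\lambda(e',e),\qquad\sum_{e'}\lambda(e,e')=x_e,\qquad\sum_{e,e'\in E(u)}\lambda(e,e')=m_u.$$
The last identity holds because an arc of length $a$ contains both a uniform point and its opposite with probability $(2a-1)^+$.

For $e\in E(u)$ and an offline vertex $w\ne u$, define
$$z_{w,e}=(1-\theta_u)\sum_{e'\in E(w)}\lambda(e',e).$$
Put $z_{u,e}=0$ for $e\in E(u)$, and let $b_e=\sum_wz_{w,e}\le x_e$. Then
$$\sum_{e\in E(u)}b_e=(1-\theta_u)(1-m_u)=1-m,\qquad\sum_ez_{w,e}\le x_w=1.\tag{4}$$
While $u$ is free, the rule matches $e\in E(u)$ at rate

- $x_e-b_e$ when $t\le t_0$;
- $x_e$ when $t_0<t\le t_1$;
- $x_e+\sum_{w\text{ occupied}}z_{w,e}$ when $t>t_1$.

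These rates determine the law of the matching process. We may therefore generate it from the following independent Poisson clocks. Each edge $e$ has a *primary* clock, with rate $x_e-b_e$ until $t_0$ and rate $x_e$ afterwards. Each pair $(w,e)$ has a *secondary* clock, with rate $z_{w,e}$ after $t_1$ and rate zero before. When either kind of clock for $e\in E(u)$ rings, $e$ is matched if $u$ is free and, for a secondary clock, $w$ is occupied.

The clocks for edges in $E(u)$ *belong to* $u$. By (4), their total rate is $m$, $1$ and $2-m$ on the three time intervals. Let $\psi(t)$ be the probability that none of them has rung by time $t$. This function is the same for every $u$. Define
$$q=\int_0^{t_0}\psi,\qquad p=\int_{t_0}^1\psi,\qquad h=\int_{t_1}^1\psi.$$

*Step 2: records.* The *record* of $u$ describes the first ring among its clocks, if there is one. Records of different vertices are independent. There are three kinds.

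- An *early* record $(e)$ is a primary ring by time $t_0$. It has probability $q(x_e-b_e)$.
- A *main* record $(e,\sigma)$ is a primary ring at time $\sigma>t_0$. It has density $x_e\psi(\sigma)$.
- A *secondary* record $(w,e,t)$ is a secondary ring at time $t>t_1$. It has density $z_{w,e}\psi(t)$.

Let $\Sigma$ be any finite collection of records, possibly with several for one vertex. Let $C(\Sigma)$ contain the edges of all early and main records in $\Sigma$. Let it also contain the edge of each secondary record $(w,e,t)$ for which $\Sigma$ has a main record of $w$ with time less than $t$.

A vertex is free until its first ring, and a vertex with a main record is occupied from that time on. Hence $C(\Sigma)\subseteq\mathcal M$ for the actual collection of records.

*Step 3: splitting.* Fix $u$ and condition on the collection $\Sigma'$ of records of the other vertices. Every edge of $C$ is certified either by one record or by two records of different vertices. Thus, for any collection $\Sigma_u$ of records of $u$,
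$$C(\Sigma'\cup\Sigma_u)=C(\Sigma')\cup\bigcup_{s\in\Sigma_u}C(\Sigma'\cup\{s\}).$$
By Lemma 3, replacing the record of $u$ by an independent random collection with the same intensity can only lower $C$ in the domination order. We choose a collection with two independent parts. One is a single main record, present with probability $p$. The other is a Poisson process of early and secondary records.

Make this replacement at every vertex, one vertex at a time. The early records now produce $R_{q(x-b)}$. For each $w$, let $X_w$ be the set of edges certified using the main record of $w$. It depends only on that record and on the secondary records of the form $(w,\cdot,\cdot)$. Disjoint parts of a Poisson process are independent, so
$$\mathcal M\succeq R_{q(x-b)}\cup\bigcup_wX_w,\tag{5}$$
and all sets on the right are independent.

*Step 4: one cluster.* Fix $w$. By (4), we can extend $z_w=(z_{w,e})_e$ to a probability vector by placing the missing mass on a dummy element, which all set functions ignore. With probability $p$ there is a main record $(A,\sigma)$ of $w$. The edge $A$ has distribution $(x_e)_{e\in E(w)}$ and is independent of $\sigma$.

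Given this record, the number of secondary records that it activates is Poisson with mean $\int_{\max\{\sigma,t_1\}}^1\psi$. Their edges are independent draws from $z_w$. Keep only the first of them, if there is one. The total probability that one is kept is
$$\delta=\int_{t_0}^1\psi(\sigma)\Big(1-\exp\Big(-\int_{\max\{\sigma,t_1\}}^1\psi\Big)\Big)\,d\sigma=(p-h)(1-\mathrm e^{-h})+h-(1-\mathrm e^{-h}).$$

We have $\psi(t_0)=\mathrm e^{-0.0124}$ and $\psi(t_1)=\mathrm e^{-0.7524}$. Truncating to five decimal places,
$$q=\frac{1-\psi(t_0)}{0.31}=0.03975\ldots,\qquad h=\psi(t_1)\,\frac{1-\mathrm e^{-0.3718}}{1.69}=0.08658\ldots,$$
$$p=\psi(t_0)-\psi(t_1)+h=0.60302\ldots,\qquad\delta=0.04647\ldots.$$
So Lemma 4 applies. It shows that $X_w$ dominates the Poisson set with intensity $p\,x|_{E(w)}+0.86\,\delta z_w$.

Substituting this in (5) gives $\mathcal M\succeq R_y$, where
$$y_e=p\,x_e+q(x_e-b_e)+0.86\,\delta\,b_e.$$
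Since $0.86\,\delta>0.0399>q$, we obtain $y_e\ge(p+q)x_e\ge0.6427x_e$. $\square$

**Proof of Theorem 2.** Imagine that independent rounds continue after round $T$, and let $\mathcal M^+$ be the matching obtained by running the rule through round $N$. Each type $v$ then arrives as an independent Poisson process of rate $\kappa r_v$. The vector $\kappa x$ satisfies the hypotheses of Lemma 2 for these rates. By Lemmas 1 and 2,
$$\mathbb E[f(\mathcal M^+)]\ge(1-\mathrm e^{-0.6427\kappa}-\epsilon)\,\mathrm{OPT}\ge(0.4741-\epsilon-T^{-1/3})\,\mathrm{OPT}.$$

For $j\ge1$, consider rounds $jT+1,\dots,(j+1)T$. They contribute edges only if $N>jT$. Those edges form a feasible matching for these $T$ rounds, whose types are independent of $N$. By subadditivity,
$$\mathbb E[f(\mathcal M^+)]-\mathbb E[f(\mathcal M)]\le\mathrm{OPT}\sum_{j\ge1}\Pr[N>jT].$$
We have $jT-\kappa T\ge jT^{2/3}$ and $\mathrm{Var}(N)\le T$. Chebyshev's inequality bounds the sum by $\sum_jT^{-1/3}/j^2\le2T^{-1/3}$. $\square$

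### 8.4 Proof of Theorem 3

In this section, $o(1)$ refers to $k\to\infty$. The idea is to make each edge carry a guess about the other arrivals. The offline optimum guesses correctly, whereas an online algorithm almost never does.

**The basic instance.** Let $K=k^3$, $L=\binom Kk$, $J=kL$ and $n=kJ$. Fix any $T\ge2n$.

The types are pairs $(j,\ell)$ of a *group* $j\in[J]$ and a *label* $\ell\in[K]$. Each has rate $k/K$, so the total rate is $n$. For each $k$-subset $Y\subseteq[K]$ there is a class $U_Y$ of $n/L$ offline vertices. Type $(j,\ell)$ is adjacent to all of $U_Y$ whenever $\ell\in Y$.

For an edge set $S$, let $n_{j,Y}(S)$ count the labels $\ell$ for which $S$ has an edge from $(j,\ell)$ to $U_Y$. Define
$$f_0(S)=\frac1J\sum_{j}\Big(1-\prod_Y\Big(1-\frac{n_{j,Y}(S)}k\Big)\Big).$$
This is a weighted coverage function. Its universe consists of equally weighted pairs $(j,\omega)$, where $\omega$ selects one label $\omega(Y)\in Y$ from each $Y$. An edge from $(j,\ell)$ to $U_Y$ covers the pairs $(j,\omega)$ with $\omega(Y)=\ell$. Each single edge has value $1/n$.

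The number $N_j$ of arrivals in group $j$ has mean $k$ and variance at most $k$. Also $\mathbb E\binom{N_j}2\le k^2/2$.

*Offline value.* Let $d_j$ be the number of distinct labels seen in group $j$. Then $\mathbb E(k-d_j)^+\le\sqrt k+k^2/(2K)$. Let $Y_j$ be a uniformly random $k$-subset of these labels if $d_j\ge k$, and a uniformly random $k$-superset otherwise. Given the counts $N_j$, the sets $Y_j$ are independent and uniform.

Each class can serve $J/L$ groups. The expected number of groups exceeding these limits is at most $L\sqrt{J/L}=J/\sqrt k$. A group served by $U_{Y_j}$ contributes $\min\{d_j,k\}/(kJ)$. Thus the expected offline value is $1-o(1)$.

*Online value.* Call an arrival $(j,\ell)$ *lucky* if an earlier arrival of group $j$ was matched into some $U_Y$ with $\ell\in Y$. Each new label is uniform and independent of the past. The expected number of lucky arrivals is therefore at most $J(k^2/2)(k/K)$, and their edges contribute at most $k^2/(2K)=o(1)$ in expectation.

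Within each group, the remaining matched edges use distinct classes. Let $\tau n$ be the expected number of matched arrivals of the types $(j,\ell)$, so that $\tau\in[0,1]$. Jensen's inequality gives
$$\mathbb E[f_0(\mathcal M)]\le1-(1-1/k)^{k\tau}+o(1)=1-\mathrm e^{-\tau}+o(1).\tag{6}$$

**Part (a).** Condition on the offline phase of a sampling algorithm. Let $a_u$ be the expected number of proposals to $u$, so that $\sum_ua_u\le n=|U|$. By concavity, the expected number of matches is at most
$$\sum_u\big(1-(1-a_u/T)^T\big)\le n\big(1-(1-1/T)^T\big).$$
Hence $\tau\le1-1/\mathrm e+o(1)$, and (6) proves the claim.

**Part (b).** Let $W=\mathrm e^{-\tau^*}/\tau^*$. For each $u$, add a private type of rate $1/k$, whose only edge goes to $u$ and has weight $Wk/n$. Let $f$ be $f_0$ plus the total weight of the private edges.

Offline, take the previous matching and give each $u$ to its private type if that type arrives. This earns $W(1-o(1))$ in expectation. It displaces at most $n/k$ edges in expectation, each worth at most $1/n$. Thus $\mathrm{OPT}\ge1+W-o(1)$.

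Online, let $\zeta_sn/T$ be the probability of matching a non-private arrival in round $s$. Then $0\le\zeta_s\le1$ and $\sum_s\zeta_s=\tau T$. In round $t$, each free vertex yields expected private weight at most $W/(nT)$. The total expected private weight is therefore at most
$$\sum_{t=1}^T\frac W{nT}\Big(n-\frac nT\sum_{s<t}\zeta_s\Big)=W\Big(1-\frac1{T^2}\sum_s\zeta_s(T-s)\Big).$$
The last sum is smallest when the mass of $\zeta$ is placed as late as possible. So it is at least $\int_0^{\tau T}\lfloor a\rfloor\,da\ge(\tau T)^2/2-\tau T$. The proof of (6) still applies, and we obtain
$$\mathbb E[f(\mathcal M)]\le1-\mathrm e^{-\tau}+W(1-\tau^2/2)+o(1).$$
Apart from the error term, the right side is concave in $\tau$ and has derivative zero at $\tau^*$. Its value there is $(1+W)(1-\mathrm e^{-\tau^*})$. Dividing by $\mathrm{OPT}$ proves the claim.

**Part (c).** We use the following result.

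**Theorem 4 (Afshinmehr and Ashuri 2026, Theorem 1.4).** *There is an edge-weighted instance with Poisson arrivals on which every online policy with irrevocable matches earns less than $0.70147\,\mu$ in expectation, where $\mu$ is the expected maximum weight of a matching.*

Let $\Lambda$ be the total rate of this instance, let $w_e$ be its weights, and let $w_{\max}$ be the largest weight. Take $k$ disjoint copies. Split each type equally into $K=k^4$ types, distinguished by a label $\ell\in[K]$.

Replace each edge of a type with label $\ell$ by parallel edges of the same weight, one for every $Y\subseteq[K]$ with $\ell\in Y$ and $|Y|\le2k\Lambda$. Let $S_Y$ be the edges of $S$ tagged $Y$, and define
$$f(S)=1-\prod_Y\Big(1-\min\Big\{1,\frac{w(S_Y)}{k\mu}\Big\}\Big).$$
Each factor is nonnegative, nonincreasing and supermodular. Products preserve these three properties, so $f$ is admissible.

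With probability $1-o(1)$, there are at most $2k\Lambda$ arrivals and the maximum matching weight is at least $(1-o(1))k\mu$. The offline solution can tag all its edges with the set of labels that arrived. Hence $\mathrm{OPT}=1-o(1)$.

Online, the expected number of arrivals whose label belongs to a previously used tag is at most $(k\Lambda)^3/K=o(1)$. If there is no such arrival, all matched edges have distinct tags, and
$$f(\mathcal M)=1-\prod_{e\in\mathcal M}\Big(1-\frac{w_e}{k\mu}\Big)\le1-\exp\Big(-\frac{w(\mathcal M)}{k\mu-w_{\max}}\Big).$$
The behavior of the algorithm on one copy is an online policy for the original instance, since the labels and the other copies can be simulated. Thus $\mathbb E[w(\mathcal M)]\le0.70147\,k\mu$. Jensen's inequality gives $\mathbb E[f(\mathcal M)]\le1-\mathrm e^{-0.70147}+o(1)$.

Finally, fix $k$ and divide $[0,1]$ into $T$ equal intervals, one for each round. The Poisson arrivals and the $T$-round arrivals with the same rates can be coupled to agree with probability $1-O(k^2\Lambda^2/T)$. Since $f\le1$, both estimates carry over for all sufficiently large $T$. $\square$

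### 8.5 Technical Lemmas

**Lemma 3 (Splitting).** *Let $s$ be a random point of a space $\Omega$, possibly absent. Let $X$ map points to edge sets, with $X(s)=\emptyset$ when $s$ is absent. Let $\Sigma$ be a random finite multiset of points such that $\mathbb E|\Sigma\cap B|=\Pr[s\in B]$ for every measurable $B\subseteq\Omega$. Then*
$$X(s)\succeq\bigcup_{s'\in\Sigma}X(s').$$
*In particular, a set of at most one edge, which contains $e$ with probability $y_e$, dominates $R_y$.*

*Proof.* Every admissible $g$ is subadditive, so
$$\mathbb E\Big[g\Big(\bigcup_{s'\in\Sigma}X(s')\Big)\Big]\le\mathbb E\Big[\sum_{s'\in\Sigma}g(X(s'))\Big]=\mathbb E[g(X(s))].$$
For the last statement, take $\Sigma$ to be a Poisson sample with intensity $y$. $\square$

**Lemma 4 (Decoupling a cluster).** *Let $\pi$ and $z$ be probability vectors on the edges, and let $A\sim\pi$ and $Q\sim z$ be independent. Suppose that $0.6\le p\le1$ and $0<\delta\le0.047$. Independently of $A$ and $Q$, let $X$ equal $\{A,Q\}$ with probability $\delta$, equal $\{A\}$ with probability $p-\delta$, and be empty otherwise. Then*
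$$X\succeq R_{p\pi+\gamma\delta z},\qquad\text{where }\gamma=0.86.$$

*Proof.* Fix an admissible $g$. Let $A_1,A_2,\dots$ be independent draws from $\pi$, independent of $Q$, and let $S_k=\{A_1,\dots,A_k\}$. For $k\ge0$ define
$$d_k=\mathbb E[g(A_{k+1}\mid S_k)],\qquad\rho_k=\mathbb E[g(Q\mid S_k)],\qquad\xi_k=\rho_k-\rho_{k+1},\qquad\Delta_k=d_0-d_k.$$
By submodularity, $\xi_k\ge0$ and $\Delta_k\ge0$. The quantity
$$d_k-\xi_k=\mathbb E[g(A_{k+1}\mid S_k\cup\{Q\})]$$
is also nonincreasing in $k$. Together with $\rho_k\ge0$, this gives
$$\Delta_k+\xi_k\ge\xi_0\quad(k\ge1),\qquad\rho_1\ge\sum_{k\ge1}\xi_k.\tag{7}$$

Let $N$ be an independent Poisson variable with mean $p$, and let $P_k=\Pr[N>k]$. Then $S_N$ is distributed as $R_{p\pi}$, and $\sum_{k\ge0}P_k=p$. The set $R_{\gamma\delta z}$ consists of $\gamma\delta$ independent draws from $z$ in expectation. Submodularity therefore gives
$$\mathbb E[g(R_{p\pi+\gamma\delta z})]\le\mathbb E[g(S_N)]+\gamma\delta\,\mathbb E[\rho_N].$$
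The terms to be compared are
$$\mathbb E[g(X)]=p\,d_0+\delta\rho_1,\qquad\mathbb E[g(S_N)]=p\,d_0-\sum_{k\ge1}P_k\Delta_k,$$
$$\mathbb E[\rho_N]=\rho_1+\mathrm e^{-p}\xi_0-\sum_{k\ge1}P_k\xi_k.$$
Subtracting, and using first the second and then the first inequality of (7), we get
$$\begin{aligned}
\mathbb E[g(X)]-\mathbb E[g(R_{p\pi+\gamma\delta z})]
&\ge\sum_{k\ge1}\big(P_k\Delta_k+\delta(1-\gamma+\gamma P_k)\xi_k\big)-\gamma\delta\,\mathrm e^{-p}\xi_0\\
&\ge\delta\,\xi_0\Big(\sum_{k=1}^3\min\Big\{\frac{P_k}\delta,\ 1-\gamma+\gamma P_k\Big\}-\gamma\,\mathrm e^{-p}\Big).
\end{aligned}$$

Since $p\ge0.6$, we have $P_1\ge0.1219$, $P_2\ge0.0231$ and $P_3\ge0.00335$. Since $\delta\le0.047$, the three minima are at least $0.2448$, $0.1598$ and $0.0712$. Their sum is at least $0.4758$, whereas $\gamma\,\mathrm e^{-p}\le0.86\,\mathrm e^{-0.6}<0.4721$. The difference is therefore nonnegative. $\square$
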